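# Closing the Gap to the Bayes Learner in Few-Shot Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for few-shot meta-learning compare a meta-learner with the best member of a chosen family of priors, and they ask for more tasks as that family grows. They do not say how much data is needed to match the Bayes learner, which knows the task environment. We answer this question for smooth environments, in which a task is an arbitrary function of any number of independent Gaussian or binary latent variables, with mean squared gradient at most $L^2$. Suppose there are $n$ observed tasks with $\tilde m$ examples each, the target task has $m$ examples, and a single task has PAC-Bayesian complexity $K$. We prove that the minimax excess squared risk over the Bayes learner with $(1-\alpha)m$ examples is
$$\Theta\Big(\min\Big\{1,\ \frac{L^2\log m}{\alpha\log N}\Big\}\Big),\qquad N=\min\{n,\ n\tilde m/K\},$$
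for $K\ge m^4$ and $m\le N\le\exp(m^{1/10})$. At fixed accuracy and fixed $\alpha>0$, polynomially many tasks therefore suffice, however large the model is. At $\alpha=0$, even $\exp(m^{1/10})$ tasks leave a constant gap. A Gibbs hyper-posterior trained on few-shot episodes attains the rate.

## 1 Introduction

A meta-learner studies a collection of observed tasks in order to solve a new task from very few examples [1, 2]. The best it can hope for is the risk of the Bayes learner, which knows the distribution that the tasks come from. In applications the observed tasks are often large, the target task is small, and the model has far more parameters than there are tasks.

PAC-Bayesian theory treats meta-learning as the problem of learning a prior [3, 4, 5]. Ding et al. [6] adapted this theory to large observed tasks. They showed that training the base learner on target-sized subsamples lets the extra examples tighten the bound without a penalty. Two gaps remain. First, the complexity of the learned prior is still paid for by the number of tasks, as it is in later refinements [7, 8]. Second, the guarantee is relative to a chosen family of priors and base learners, all of which may be far from the Bayes learner.

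Other approaches address parts of the problem. Bounds for representation learning divide the shared complexity by the total number of examples, but they assume diverse tasks and a small task-specific head [9, 10]. The results of [11, 12] determine how small the observed tasks can be when the goal is to select a hypothesis class. Yang, Hanneke and Carbonell [13] estimate an unknown smooth prior over a VC class, with an exponent that deteriorates with the dimension. Wakayama and Suzuki [14] bound the gap to the Bayes learner for a class of transformers, under a Hölder condition on the Bayes predictor. To our knowledge, no earlier result reaches the Bayes risk in a nonparametric family of nonlinear environments with a number of tasks that is polynomial in $m$ and independent of the model.

In Section 3 we determine the minimax gap to the Bayes learner up to constant factors (Theorem 2). The only structural assumption is that predictions vary smoothly with the latent variables of the task. It covers neural networks of any size with the Gaussian weight priors of [6], provided their mean squared gradient is bounded. The theorem gives the number of tasks, the total number of examples, and the exchange rate between tasks and target shots. It also shows that a small allowance of extra shots changes the required number of tasks from stretched exponential to polynomial.

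In Section 4 we give a meta-learner that attains the rate. On the inputs of a single episode, every smooth environment is close to a member of one fixed dictionary of priors (Theorem 3). The observed tasks need to pay only for this dictionary, and the size of the model is paid for by examples (Theorems 4 and 5).

Several of our tools have precedents. The rate $\log d/\log n$ appears in the work of Bizeul and Klartag [15] on regression of one Lipschitz function of $d$ observed variables. Per-coordinate guarantees for learning smooth densities appear in [16]. Our latent variables are unobserved and arbitrarily many, and we reduce their number by adapting the hypercontractive sampling argument of Klartag and Regev [17] and the random substitution of Ghazi, Kamath and Raghavendra [18]. The change of measure [19] and the chain-rule passage from information to prediction [20] are standard. The lower bound uses the phase transition of noisy sparse parities (see [21]), and we prove the robust form that we need.

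## 2 Preliminaries

**Few-Shot Meta-Learning.** Inputs are drawn from an unknown distribution $\rho$ on a space $\mathcal X$, common to all tasks. A task is a function $f:\mathcal X\to[-1,1]$. The label of $x$ is drawn from $W_{f(x)}$, where the known link $W$ satisfies
$$D_{KL}(W_z\|W_{z'})\le\kappa(z-z')^2\qquad\text{for some }\kappa\ge1. \tag{1}$$
Gaussian regression and logistic classification both satisfy (1). An environment $T$ is a distribution over tasks.

The meta-learner sees $\tilde m\ge m+1$ independent examples from each of $n$ independent tasks. It then receives $m$ examples and a query input from a new task, takes an action, and suffers a loss $\ell\in[0,1]$ against the query label. Its expected loss is its risk $R$. By *square loss* we mean that labels and actions lie in $[-1,1]$ and $\ell(a,y)=(a-y)^2/4$.

The Bayes risk $R^*_t$ is the smallest risk attainable from $t$ target examples when $\rho$ and $T$ are known. It is non-increasing in $t$. We assume that all maps are measurable and that Bayes actions exist. An *episode* consists of $d=m+1$ examples from one task, the last being the query. The letters $c$ and $C$ denote positive absolute constants.

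**PAC-Bayesian Bounds for Meta-Learning.** We recall the bound that motivates this work. Here $Q(S,P)$ is a base learner with prior $P$, $\hat L$ is the empirical loss, and $S_i'$ is a target-sized subsample of the data $S_i$ of task $i$.

**Theorem 1 ([6, Theorem 4]).** *For a hyper-prior $\mathcal P$ and $\lambda,\beta>0$, with probability at least $1-\delta$, every hyper-posterior $\mathcal Q$ satisfies*
$$R(\mathcal Q)\le\frac1n\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\Big[\hat L(Q(S_i',P),S_i)+\frac1\beta D_{KL}(Q(S_i',P)\|P)\Big]+\Big(\frac1\lambda+\frac1{n\beta}\Big)D_{KL}(\mathcal Q\|\mathcal P)+\Psi,$$
*where $\Psi$ collects moment and confidence terms.*

One takes $\lambda=O(n)$ to control $\Psi$, so the term $D_{KL}(\mathcal Q\|\mathcal P)/\lambda$ does not vanish as $\tilde m$ grows. Our proofs do not use Theorem 1.

**Smooth Environments.** A latent vector $\omega\in\Omega=\mathbb R^{p_1}\times\{\pm1\}^{p_2}$ has independent coordinates, each a standard Gaussian or a uniform sign. For a Gaussian coordinate, $\partial_iF$ is the weak derivative. For a sign coordinate, it is half the change in $F$ when that sign is flipped. An environment is *$L$-smooth* if its tasks can be written as $f(x)=F(\omega,x)$, for some $p_1$, $p_2$ and $F$, with
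$$\mathbb E_{x\sim\rho}\,\mathbb E_\omega\sum_i(\partial_iF(\omega,x))^2\le L^2 .$$
The meta-learner does not know $F$, $p_1$ or $p_2$.

For example, let $f_v$ be a network with weights $v\sim N(v_0,\sigma^2I)$ and outputs clipped to $[-1,1]$. Then we can take $L^2=\sigma^2\,\mathbb E|\nabla_vf_v(x)|^2$. By Caffarelli's contraction theorem [22], the same holds for any $\sigma^{-2}$-strongly log-concave distribution of weights.

Let $F^{\le k}$ be the orthogonal projection of $F$ onto polynomials in $\omega$ of degree at most $k$. In the Hermite–Walsh expansion, $\mathbb E\sum_i(\partial_iF)^2$ weights the squared norm of the degree-$j$ part by $j$ [23]. Hence
$$\mathbb E_x\mathbb E_\omega(F-F^{\le k})^2\le L^2/k. \tag{2}$$

**Complexity of a Single Task.** The meta-learner knows a prior $\pi$ over functions $\mathcal X\to[-1,1]$, such as the initialization distribution of a large network. An environment has *complexity at most $K$* if there are distributions $Q_f$ over such functions with
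$$\mathbb E_{f\sim T}D_{KL}(Q_f\|\pi)\le K,\qquad \mathbb E_{f\sim T}\,\mathbb E_{g\sim Q_f}\,\mathbb E_{x\sim\rho}(f(x)-g(x))^2\le m^{-3}. \tag{3}$$
This is the usual PAC-Bayesian cost of learning one task from scratch. For a finite class of tasks it is at most the logarithm of the size of the class. The few-shot regime is $K\gg m$.

## 3 The Minimax Gap to the Bayes Learner

### 3.1 Tasks, Examples and Shots

For the minimax statement, take the square loss and labels $y\in\{\pm1\}$ with mean $f(x)/2$. Condition (1) then holds with $\kappa=1$. Define
$$\mathcal E=\sup_{\mathcal X,\pi}\ \inf_{A}\ \sup_{\rho,T}\ \Big(R(A)-R^*_{\lfloor(1-\alpha)m\rfloor}\Big).$$
The infimum is over all meta-learners, with $R(A)$ averaged over the observed tasks. The inner supremum is over $L$-smooth environments of complexity at most $K$.

**Theorem 2.** *There are absolute constants $c,C,m_0$ such that the following holds. Let $m\ge m_0$, $\tilde m\ge m+1$, $L\ge1$, $\alpha\in[0,1/2]$ and $K\ge m^4$. Put $N=\min\{n,n\tilde m/K\}$, and suppose that $m\le N\le\exp(m^{1/10})$. Then*
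$$c\min\Big\{1,\frac{L^2\log m}{\alpha\log N}\Big\}\le\mathcal E\le C\min\Big\{1,\frac{L^2\log m}{\alpha\log N}\Big\},$$
*where the minimum is $1$ when $\alpha=0$. For $\alpha=1/2$, the lower bound holds even if all latent variables are required to be Gaussian.*

The upper bound follows from Theorem 5, which allows any $K$ and any link satisfying (1). The lower bound is proved in Appendix B. Fix $L$, $\alpha>0$ and a small $\varepsilon>0$, and let $m$ be large. The theorem has three consequences.

1. **Tasks.** Excess risk $\varepsilon$ requires $m^{\Theta(L^2/(\alpha\varepsilon))}$ tasks. This number depends neither on $K$ nor on the number of latent variables.
2. **Examples.** It requires $K\cdot m^{\Theta(L^2/(\alpha\varepsilon))}$ examples in total, and any task size $\tilde m>m$ can supply them. Enlarging the observed tasks is as useful as adding tasks until $\tilde m\approx K$. Beyond that point it does not improve the minimax rate.
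3. **Shots.** The allowance $\alpha$ cannot be removed. Against the Bayes learner with the same $m$ shots, $\exp(m^{1/10})$ arbitrarily large tasks still leave a constant gap.

The third point concerns shot counts at which the Bayes risk falls abruptly. Averaged over $m\in\{1,\dots,m_1\}$, the difference $R^*_{\lfloor(1-\alpha)m\rfloor}-R^*_m$ is at most $\alpha+1/m_1$, because each drop $R^*_t-R^*_{t+1}$ is counted at most $\alpha m_1+1$ times.

### 3.2 Why Extra Shots Are Needed

In our hard environment, a task contains a hidden string $u$ and a short key $s$. *Plain* examples are noisy parities of $u$. They are nearly useless until their number crosses a sharp threshold, after which $u$ can be approximately recovered. *Locked* examples are parities multiplied by a bit of the key. *Coded* examples reveal the key through random polynomials of degree $k\asymp\log N/\log m$.

Smoothness allows a fraction of order $L^2/k$ of the inputs to be coded. The Bayes learner knows the polynomials, so it recovers most of the key, uses the locked examples, and crosses the threshold. A meta-learner has too little data to learn the polynomials, and it stays below the threshold. A key that unlocks a fraction $\alpha$ of the parity examples thus decides the outcome on all of them. This produces the factor $1/\alpha$.

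## 4 A PAC-Bayesian Meta-Learner That Attains the Rate

Fix an integer $2\le k\le m$. For inputs $\mathbf x=(x_1,\dots,x_d)$, write $f(\mathbf x)=(f(x_1),\dots,f(x_d))$. The Bayes learner depends on the environment only through the distribution of this vector.

**A Dictionary of Priors.** Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

**Theorem 3.** *There is a set $\mathcal N$ of distributions on $[-1,1]^d$, depending only on $m$ and $k$, with $\log|\mathcal N|\le m^{Ck}$ and the following property. For every latent space $\Omega$ and every $F:\Omega\to[-1,1]^d$, the distribution $\mu$ of $F(\omega)$ satisfies*
$$\min_{\nu\in\mathcal N}\mathsf W_2^2(\mu,\nu)\le 57d/k+3\,\mathbb E|F-F^{\le k}|^2 .$$

The proof is in Appendix A.1.

For $\nu\in\mathcal N$ and $0\le t\le m$, consider the model in which $z\sim\nu$ and the labels $y_i\sim W_{z_i}$ are conditionally independent. Let $b_{\nu,t}(y_1,\dots,y_m)$ be the Bayes action in this model for label $t+1$ given the first $t$ labels. Let $\mathcal B$ be the set of these rules, so $|\mathcal B|\le d|\mathcal N|$.

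A *selector* is a map $P:\mathcal X^d\to\mathcal B$. It reads the inputs of an episode, chooses a rule, and applies the rule to the $m$ labels to act on the query. Selectors play the role of the learned prior in Theorem 1.

**A Bound for Selectors.** Split each observed task into $\lfloor\tilde m/d\rfloor$ disjoint episodes, for a total of $n_e=n\lfloor\tilde m/d\rfloor$. Let $\hat R(P)$ be the average query loss of $P$ on them. As in [6], the base learner is trained on only $m$ examples at a time. We write $R(\mathcal Q)$ and $\hat R(\mathcal Q)$ for averages over $P\sim\mathcal Q$.

**Theorem 4.** *For any environment, any hyper-prior $\mathcal P$ over selectors and any $\lambda>0$, with probability at least $1-\delta$, every $\mathcal Q$ satisfies*
$$R(\mathcal Q)\le\hat R(\mathcal Q)+\frac{D_{KL}(\mathcal Q\|\mathcal P)+\log(2/\delta)}{\lambda}+\frac{\lambda}{8n_e}+\sqrt{\frac{\log|\mathcal B|}{2n}}+\sqrt{\frac{\log(2/\delta)}{2n}} .$$
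*For any data-dependent $\mathcal Q$, the inequality also holds in expectation, with the terms in $\delta$ omitted.*

The proof is in Appendix A.2. Here $\lambda$ can grow with the number of episodes, and the tasks pay only for $\log|\mathcal B|$.

**The Algorithm.** For $z\in[-1,1]^d$, let $\bar\ell(b,z)$ be the expected value of $\ell(b(y_1,\dots,y_m),y_d)$ when $y_i\sim W_{z_i}$ independently. Put $S=\lceil k^2\log|\mathcal B|\rceil$ and $\lambda=n_e/k$.

1. Let $\mathcal P$ be the distribution of the selector
$$P_g(\mathbf x)=\arg\min_{b\in\mathcal B}\sum_{j=1}^S\bar\ell(b,g_j(\mathbf x)),$$
where $g_1,\dots,g_S$ are drawn independently from $\pi$ and ties are broken in a fixed order.
2. Form the Gibbs hyper-posterior $\hat{\mathcal Q}(dP)\propto e^{-\lambda\hat R(P)}\mathcal P(dP)$.
3. Draw $P\sim\hat{\mathcal Q}$ and apply it to the target task.

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds. Let the environment be $L$-smooth with complexity at most $K$, where $L\ge1$. Let $2\le k\le m$, and suppose that $n\ge m^{C_0k}$ and $n\tilde m\ge m^{C_0k}K$. Then, for every $\alpha\in(0,1]$,*
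$$\mathbb E R(\hat{\mathcal Q})-R^*_{\lfloor(1-\alpha)m\rfloor}\le\begin{cases}35\,\kappa L^2/(\alpha k)&\text{for the square loss,}\\[2pt]16\sqrt{\kappa L^2/(\alpha k)}&\text{for any loss in }[0,1].\end{cases}$$

The proof is in Appendix A.3. Given $k$, the algorithm needs no knowledge of $L$, $K$, $\alpha$ or $\rho$.

For the upper bound in Theorem 2, take $k=\lfloor\log N/(C_0\log m)\rfloor$. If $k<2$ or $\alpha=0$, the trivial bound $\mathcal E\le1$ suffices.

## 5 Discussion

We determined how closely a meta-learner can approach the Bayes learner in smooth environments. The number of shots, the smoothness and the accuracy set the required number of tasks. The size of the model affects only the total number of examples. Training on target-sized episodes, as advocated in [6], attains the minimax rate when it is combined with a rich enough hyper-prior.

The results have limitations. The algorithm is not computationally efficient, and hardness results for learning low-complexity generators [24] suggest that efficiency will need more structure. The tasks share one input distribution and a known link. The lower bound for small $\alpha$ uses sign variables, and we have not determined the exact dependence on $\alpha$ for purely Gaussian latent variables. Finally, the rate is a worst case, so particular environments can be much easier.

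## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 3

We first replace the latent space by a cube $\{\pm1\}^D$. Define a random map $\sigma\mapsto\omega_\sigma$ from this cube to $\Omega$, independently for each latent coordinate $i$.

- For a Gaussian coordinate, set $\omega_{\sigma,i}=D^{-1/2}\sum_j\gamma_{ij}\sigma_j$, with independent standard Gaussians $\gamma_{ij}$.
- For a sign coordinate, set $\omega_{\sigma,i}=\epsilon_i\sigma_{j(i)}$, with a uniform sign $\epsilon_i$ and an independent uniform index $j(i)\in[D]$.

Every $\omega_\sigma$ is distributed as $\omega$, and every coordinate of $\omega_\sigma$ is linear in $\sigma$.

For fixed $\sigma$ and $\sigma'$, the pairs $(\omega_{\sigma,i},\omega_{\sigma',i})$ are independent. Each is a Gaussian pair or a pair of signs with correlation $\theta=\langle\sigma,\sigma'\rangle/D$. The two-function hypercontractive inequality [23, Chapters 10 and 11] states that, for such pairs,
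$$\mathbb E\,\phi(\omega_\sigma)\psi(\omega_{\sigma'})\le\|\phi\|_{1+|\theta|}\,\|\psi\|_{1+|\theta|}. \tag{4}$$

**Lemma 6.** *Let $A\subseteq\Omega$ have probability $a$, with $2\log(1/a)\le\sqrt D$. Let $\hat a$ be the fraction of $\sigma$ for which $\omega_\sigma\in A$. Then*
$$\mathbb E|\hat a-a|\le3a\big(\log(1/a)/\sqrt D\big)^{1/2}.$$

*Proof.* We have $\mathbb E\hat a=a$. By (4),
$$\Pr(\omega_\sigma\in A,\ \omega_{\sigma'}\in A)\le a^{2/(1+|\theta|)}\le a^2a^{-2|\theta|}.$$
For independent uniform $\sigma$ and $\sigma'$, the variable $Z=\sqrt D\,\theta$ satisfies $\mathbb EZ^2=1$ and $\mathbb Ee^{2|Z|}\le2e^2$. Put $h=2\log(1/a)/\sqrt D\le1$. Then
$$\operatorname{Var}(\hat a)/a^2\le\mathbb Ee^{h|Z|}-1\le h\,\mathbb E|Z|e^{|Z|}\le4h,$$
where the last step is Cauchy–Schwarz. Taking square roots proves the lemma. ∎

*The dictionary.* Take $D=d^8$. Let $V$ be the space of maps $\{\pm1\}^D\to\mathbb R^d$ of degree at most $k$, with the $L^2$ norm for uniform $\sigma$. Its dimension is at most $d(D+1)^k$. The ball of radius $\sqrt d$ in $V$ has a $\sqrt{d/k}$-net with at most $(3\sqrt k)^{\dim V}$ elements. Clip each element of the net to $[-1,1]^d$, and let $\mathcal N$ consist of the distributions of the clipped maps. Then $\log|\mathcal N|\le m^{Ck}$.

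*Restriction to the cube.* Round each coordinate of $F$ to one of at most $k$ values, with error at most $1/\sqrt k$, and call the result $\bar F$. Let $\bar\mu$ be the distribution of $\bar F(\omega)$. Let $\hat\mu$ be the distribution of $\bar F(\omega_\sigma)$ for uniform $\sigma$, with the random map held fixed.

There are at most $k^d$ level sets of $\bar F$. Those with probability below $k^{-d-1}$ have total probability at most $1/k$, and each satisfies $\mathbb E|\hat a-a|\le2a$. For the others, $\log(1/a)\le d^2$, so Lemma 6 gives $\mathbb E|\hat a-a|\le3a/d\le3a/k$. Hence $\mathbb E\,\mathrm{TV}(\bar\mu,\hat\mu)\le5/(2k)$. The cube $[-1,1]^d$ has squared diameter $4d$, so
$$\mathbb E\,\mathsf W_2^2(\bar\mu,\hat\mu)\le10d/k .$$

*Truncation.* Put $\Phi(\sigma)=F(\omega_\sigma)$, and let $\Phi_k$ be its orthogonal projection onto $V$. Then $\|\Phi_k\|\le\sqrt d$. The map $\sigma\mapsto F^{\le k}(\omega_\sigma)$ belongs to $V$, so
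$$\mathbb E\|\Phi-\Phi_k\|^2\le\mathbb E|F-F^{\le k}|^2 .$$
Let $\nu\in\mathcal N$ come from the net element nearest to $\Phi_k$. Clipping does not increase the distance to $\Phi$. Accounting for two roundings and for the net, we get
$$\mathsf W_2(\mu,\nu)\le3\sqrt{d/k}+\mathsf W_2(\bar\mu,\hat\mu)+\|\Phi-\Phi_k\| .$$
Therefore $\mathbb E\,\mathsf W_2^2(\mu,\nu)\le3\big(9d/k+10d/k+\mathbb E|F-F^{\le k}|^2\big)$. Some realization of the random map achieves this bound. ∎

### A.2 Proof of Theorem 4

Let $f_1,\dots,f_n$ be the observed tasks, and define
$$r(b,\mathbf x)=\mathbb E_{f\sim T}\,\bar\ell(b,f(\mathbf x)),\qquad r_n(b,\mathbf x)=\frac1n\sum_i\bar\ell(b,f_i(\mathbf x)).$$
Then $R(P)=\mathbb E_{\mathbf x}r(P(\mathbf x),\mathbf x)$. Define $R_n(P)$ in the same way from $r_n$.

*Across tasks.* Every selector satisfies
$$R(P)-R_n(P)\le U:=\mathbb E_{\mathbf x}\max_{b\in\mathcal B}\big(r(b,\mathbf x)-r_n(b,\mathbf x)\big).$$
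Hoeffding's maximal inequality, applied for each fixed $\mathbf x$, gives $\mathbb EU\le\sqrt{\log|\mathcal B|/(2n)}$. Replacing one task changes $U$ by at most $1/n$. By McDiarmid's inequality, $U\le\mathbb EU+\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta/2$.

*Within tasks.* Given the tasks, the episodes are independent and $\hat R(P)$ has mean $R_n(P)$. By Hoeffding's lemma, $Y=\mathbb E_{P\sim\mathcal P}e^{\lambda(R_n(P)-\hat R(P))}$ has mean at most $e^{\lambda^2/(8n_e)}$. The Donsker–Varadhan inequality gives, for all $\mathcal Q$,
$$\lambda\big(R_n(\mathcal Q)-\hat R(\mathcal Q)\big)\le D_{KL}(\mathcal Q\|\mathcal P)+\log Y .$$
Markov's inequality at level $\delta/2$ completes the high-probability bound. Jensen's inequality gives the bound in expectation. ∎

### A.3 Proof of Theorem 5

Put $R_{\mathcal B}=\mathbb E_{\mathbf x}\min_br(b,\mathbf x)$ and $\Delta=60\kappa L^2/(\alpha k)$. Let $\psi(\Delta)=\Delta/2$ for the square loss, and $\psi(\Delta)=\sqrt{2\Delta}$ for a general loss.

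**Step 1: the dictionary contains good rules.** We show that
$$R_{\mathcal B}\le R^*_{\lfloor(1-\alpha)m\rfloor}+\psi(\Delta). \tag{5}$$
Let $\mu_{\mathbf x}$ be the distribution of $f(\mathbf x)$, and let $\nu_{\mathbf x}$ be its nearest element in $\mathcal N$. Theorem 3 and (2) give
$$\mathbb E_{\mathbf x}\mathsf W_2^2(\mu_{\mathbf x},\nu_{\mathbf x})\le60L^2d/k.$$
By (1) and joint convexity of relative entropy, the label distributions induced by $\mu_{\mathbf x}$ and $\nu_{\mathbf x}$ have relative entropy at most $\kappa\mathsf W_2^2(\mu_{\mathbf x},\nu_{\mathbf x})$.

Let $\Delta_t$ be the expected relative entropy between their conditional distributions of $y_{t+1}$ given $y_1,\dots,y_t$. The chain rule gives $\sum_{t=0}^m\Delta_t\le60\kappa L^2d/k$. At least $\alpha d$ indices lie between $\lfloor(1-\alpha)m\rfloor$ and $m$, so one of them has $\Delta_t\le\Delta$. Fix this $t$.

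Acting on a wrong predictive distribution costs at most $\mathrm{TV}^2$ for the square loss, and at most $2\,\mathrm{TV}$ for any loss in $[0,1]$. The true predictive distribution of $y_{t+1}$ does not depend on $x_{t+2},\dots,x_d$. By the inequalities of Pinsker and Jensen, the rule $b_{\nu_{\mathbf x},t}$ therefore has expected loss at most $R^*_t+\psi(\Delta)$ on label $t+1$.

Let $\mathbf x'$ be $\mathbf x$ with positions $t+1$ and $d$ exchanged. By exchangeability, the selector $\mathbf x\mapsto b_{\nu_{\mathbf x'},t}$ has the same expected loss on the query. This proves (5).

**Step 2: a good hyper-posterior has small relative entropy.** Draw auxiliary tasks $f'_1,\dots,f'_S$ from $T$, independently of the data. Let $\mathcal Q'$ be the distribution of $P_g$ when $g_j\sim Q_{f'_j}$ independently. By (3) and data processing, $\mathbb E D_{KL}(\mathcal Q'\|\mathcal P)\le SK$.

Unconditionally, the $g_j$ are i.i.d. Put $r'(b,\mathbf x)=\mathbb E\,\bar\ell(b,g_1(\mathbf x))$. For each fixed $\mathbf x$, the rule $P_g(\mathbf x)$ minimizes an empirical version of $r'$, so Hoeffding's maximal inequality gives
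$$\mathbb E\,r'(P_g(\mathbf x),\mathbf x)\le\min_br'(b,\mathbf x)+\sqrt{\log|\mathcal B|/(2S)} .$$
By (1) and Pinsker's inequality, $|\bar\ell(b,z)-\bar\ell(b,z')|\le\sqrt{\kappa/2}\,|z-z'|$. Together with (3), this gives
$$\mathbb E_{\mathbf x}\max_b|r(b,\mathbf x)-r'(b,\mathbf x)|\le\sqrt{\kappa d/(2m^3)}\le\sqrt\kappa/k.$$
Hence
$$\mathbb ER(\mathcal Q')\le R_{\mathcal B}+\frac1{\sqrt2\,k}+\frac{2\sqrt\kappa}{k}.$$

**Step 3: comparison.** The Gibbs hyper-posterior minimizes $\hat R(\mathcal Q)+D_{KL}(\mathcal Q\|\mathcal P)/\lambda$. Also $\mathbb E\hat R(\mathcal Q')=\mathbb ER(\mathcal Q')$, since $\mathcal Q'$ is independent of the data. Theorem 4 in expectation therefore gives
$$\mathbb ER(\hat{\mathcal Q})\le\mathbb ER(\mathcal Q')+\frac{SKk}{n_e}+\frac1{8k}+\sqrt{\frac{\log|\mathcal B|}{2n}} .$$
We have $n_e\ge n\tilde m/(2d)$. For $C_0$ large enough, the hypotheses imply $n\ge S$ and $n_e\ge Sk^2K$. It follows that $\mathbb ER(\hat{\mathcal Q})\le R_{\mathcal B}+5\sqrt\kappa/k$. Combining this with (5) proves both bounds. ∎

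## B Proof of the Lower Bound in Theorem 2

Throughout, $m$ is larger than an absolute constant, and asymptotic notation is uniform in the other parameters. The *gain* of a prediction $\hat y\in[-1,1]$ is $\mathbb E[2y\hat y-\hat y^2]=1-4R$. The largest gain attainable from information $\mathcal I$ is $\mathbb E(\mathbb E[y\mid\mathcal I])^2$.

Let $k$ be the smallest odd integer that is at least $22\log N/\log m$, and let $M=\lfloor K/m\rfloor$. Then
$$22\le k\le24\log N/\log m\le m^{1/8},\qquad M\ge m^3,\qquad\min\{n,n\tilde m/M\}\le2mN\le N^3. \tag{6}$$

### B.1 A Sharp Threshold for Parities

Let $u$ be uniform on $\{\pm1\}^D$. For $w=(i_1,\dots,i_r)\in[D]^r$, put $\chi_w(u)=u_{i_1}\cdots u_{i_r}$. A *plain example* consists of a uniform $w$ and a label $y\in\{\pm1\}$ with mean $\chi_w(u)/2$.

**Lemma 7.** *There are an odd integer $r$ and a constant $c_0>0$ with the following property. For every large $D$ there is an integer $t^*\in[D/4,8D]$ such that, for all integers $2\le\tau\le t^*/2$:*

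*(a) Given $t^*-\tau$ plain examples and a fresh $w$,*
$$\mathbb E\big(\mathbb E[\chi_w(u)\mid\text{examples},w]\big)^2\le0.01+Ce^{-c\tau^2/D}.$$

*(b) Given $t^*+\tau$ plain examples, in which up to $c_0\tau$ labels have been flipped arbitrarily, some estimator $\hat u$ satisfies, for a fresh $w$,*
$$\mathbb E\,\chi_w(u)\chi_w(\hat u)\ge0.99-Ce^{-c\tau^2/D}.$$

*Proof.* Put $\eta=0.01$ and condition on $u$. By symmetry, no distribution below depends on its value. Let
$$\theta(v)=\mathbb E_w\chi_w(u)\chi_w(v)=(\langle u,v\rangle/D)^r.$$
Partition the cube into
$$\mathrm{Near}=\{\theta\ge1-\eta\},\qquad\mathrm{Mid}=\{\eta<\theta<1-\eta\},\qquad\mathrm{Far}=\{\theta\le\eta\}.$$
The set $\mathrm{Near}\cup\mathrm{Mid}$ lies in a Hamming ball of relative radius $(1-\eta^{1/r})/2$. Choose the odd constant $r$ so large that this ball has at most $e^{\eta D/256}$ points. For the first $t$ examples, define
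$$\mathcal L_t(v)=\prod_{i\le t}\big(1+y_i\chi_{w_i}(v)/2\big),\qquad Z_t(A)=\sum_{v\in A}\mathcal L_t(v).$$

*The middle region is negligible.* For $v\in\mathrm{Mid}$,
$$\mathbb E\sqrt{\mathcal L_t(v)/\mathcal L_t(u)}=\Big(1-\big(1-\tfrac{\sqrt3}2\big)\tfrac{1-\theta(v)}2\Big)^t\le e^{-\eta t/16}.$$
If $t\ge D/8$, subadditivity of the square root gives $\mathbb E\sqrt{Z_t(\mathrm{Mid})/\mathcal L_t(u)}\le e^{-\eta D/256}$. Since $u\in\mathrm{Near}$, Markov's inequality shows that
$$Z_t(\mathrm{Mid})\le e^{-\eta D/256}Z_t(\mathrm{Near}) \tag{7}$$
except with probability $e^{-\eta D/512}$.

*The odds of Near against Far grow linearly.* Put $\Lambda_t=\log\big(Z_t(\mathrm{Near})/Z_t(\mathrm{Far})\big)$. Let $g_A(w)$ be the average of $\chi_w(v)$ over $v\in A$, with weights $\mathcal L_t(v)$. The next example $(w,y)$ multiplies $Z_t(A)$ by $1+yg_A(w)/2$.

Let $\mathrm{kl}(a,b)$ be the relative entropy between signs with means $a/2$ and $b/2$. For $a,b\in[-1,1]$,
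$$(a-b)^2/8\le\mathrm{kl}(a,b)\le(a-b)^2/3. \tag{8}$$
The conditional mean of $\Lambda_{t+1}-\Lambda_t$ is
$$\mathbb E_w\big[\mathrm{kl}(\chi_w(u),g_{\mathrm{Far}}(w))-\mathrm{kl}(\chi_w(u),g_{\mathrm{Near}}(w))\big].$$
Since $\mathbb E_w\chi_w(u)g_{\mathrm{Far}}(w)\le\eta$, Cauchy–Schwarz gives $\mathbb E_w(\chi_w(u)-g_{\mathrm{Far}}(w))^2\ge(1-\eta)^2$. Also
$$\mathbb E_w(\chi_w(u)-g_{\mathrm{Near}}(w))^2\le2\,\mathbb E_w\big(1-\chi_w(u)g_{\mathrm{Near}}(w)\big)\le2\eta.$$
By (8), each increment of $\Lambda_t$ has conditional mean at least $(1-\eta)^2/8-2\eta/3\ge1/10$. Each increment is also at most $\log3$ in absolute value.

For large $D$ we have $-D\log2\le\Lambda_0\le-D/2$. Let $t^*$ be the first $t$ with $\mathbb E\Lambda_t\ge0$. Then $t^*\in[D/4,8D]$, and
$$\mathbb E\Lambda_{t^*+\tau}\ge\tau/10,\qquad\mathbb E\Lambda_{t^*-\tau}\le-\tau/20.$$
Replacing one example changes $\Lambda_t$ by at most $2\log3$. By McDiarmid's inequality, except with probability $Ce^{-c\tau^2/D}$,
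$$\Lambda_{t^*+\tau}\ge\tau/40,\qquad\Lambda_{t^*-\tau}\le-\tau/40. \tag{9}$$

*Conclusion.* The left side of (a) equals $\mathbb E\,\theta(v)$ for a posterior sample $v$. When (7) and (9) hold, the posterior mass outside $\mathrm{Far}$ is at most $2e^{-\tau/40}$. This proves (a).

For (b), let $\hat u$ be a posterior sample computed from the corrupted labels. The flips change each likelihood by a factor of at most $3^{c_0\tau}$. When (7) and (9) hold for the uncorrupted sample, the odds that $\hat u\notin\mathrm{Near}$ are at most
$$9^{c_0\tau}\big(e^{-\tau/40}+e^{-\eta D/256}\big).$$
Since $\tau\le4D$, this is at most $2e^{-c\tau}$ when $c_0$ is small enough. This proves (b). ∎

### B.2 Random Polynomials Hide the Latent Vector

Suppose that each task has a latent unit vector $v\in\mathbb R^J$, and that two independent copies satisfy
$$\mathbb E\langle v,v'\rangle^{2k}\le m^{-k/2}. \tag{10}$$
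Draw tensors $G_1,\dots,G_M\in(\mathbb R^J)^{\otimes k}$ with independent standard Gaussian entries. They are drawn once and shared by all tasks. Put $H_x(v)=\langle G_x,v^{\otimes k}\rangle$. Each $H_x$ is a centered Gaussian process with covariance $\langle v,v'\rangle^k$.

The *coded* inputs are $M$ equally likely points $x\in[M]$, on which $f(x)=\sin H_x(v)$. On all other inputs, $f$ does not depend on the tensors.

**Lemma 8.** *Consider the joint distribution of the meta-training data, the latent variables of the target task and the target episode, averaged over the tensors. Replace the labels of all coded inputs in that episode, including the query, by independent fair signs. This changes the distribution by $O(1/m)$ in total variation.*

*Proof.* Let $\mathcal G$ consist of the latent variables and inputs of all observed tasks, together with the values $H_x(v_i)$ for each coded $x$ that occurs in task $i$. The meta-training data are a randomized function of $\mathcal G$.

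Let $n_x$ be the number of observed tasks in which $x$ occurs. By (6), $\mathbb En_x\le N^3$. Let $\Pi_x$ be the projection onto the span of the corresponding vectors $v_i^{\otimes k}$. Given $\mathcal G$, the tensors are independent Gaussians with means $\Pi_xG_x$.

Let $v$ belong to the target task, and put $\Sigma=\mathbb E\,v^{\otimes k}(v^{\otimes k})^\top$. The squared Frobenius norm of $\Sigma$ is the left side of (10). The projection $\Pi_x$ is independent of $G_x$ and $v$, and has rank at most $n_x$. Hence
$$\mathbb E\langle\Pi_xG_x,v^{\otimes k}\rangle^2=\mathbb E\operatorname{tr}(\Pi_x\Sigma)\le\sqrt{\mathbb En_x}\,\|\Sigma\|_F\le N^{3/2}m^{-k/4}\le m^{-4}.$$
The last step uses $m^{k/4}\ge N^{11/2}$ and $N\ge m$. A Gaussian variable $H$ satisfies $|\mathbb E\sin H|\le|\mathbb EH|$, so
$$\mathbb E\big|\mathbb E[f(x)\mid\mathcal G,v]\big|\le m^{-2}.$$

The coded inputs of the target episode are distinct except with probability $d^2/M=O(1/m)$. Suppose they are distinct, and condition on $\mathcal G$, on the latent variables of the target and on its inputs. The coded labels are then independent of each other and of the remaining labels. Summing their biases over at most $d$ positions proves the lemma. ∎

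### B.3 The Hard Environment

**Parameters.** Put $\beta=\max\{\alpha,1/k\}\le1/2$. Since $R^*_t$ is non-increasing, it suffices to prove a gap against the Bayes learner with $\lfloor(1-\beta)m\rfloor$ shots. We will choose a large constant $C_1$, and then a small constant $c_1$. Let
$$D=\Big\lfloor c_1m\min\Big\{1,\frac{L^2}{\beta k}\Big\}\Big\rfloor,$$
and take $t^*$ from Lemma 7. Define
$$p=\frac{t^*}{(1+2\beta)m},\qquad p'=8\beta p,\qquad q=C_1\beta p,\qquad J=\lceil8p'm\rceil,\qquad\tau=\lfloor\beta pm/2\rfloor.$$
Then $D/(8m)\le p\le8D/m$. For small $c_1$, we have $p+p'+q\le1$ and $J\le m$.

Since $L\ge1$ and $\beta\ge1/k$, we also have $\beta pm\ge cm/k\ge cm^{7/8}$. This has three consequences:

- $1/m=o(p)$;
- $\tau^2/m\ge cm^{3/4}$;
- $J/(2k)\ge\sqrt m$.

We say that an event holds *with high probability* if it fails with probability $O(1/m)$. Such failures change a gain by only $o(p)$.

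**Tasks.** The latent vector is $(u,s)\in\{\pm1\}^{D+J}$, and $v=s/\sqrt J$. Khintchine's inequality gives $\mathbb E\langle v,v'\rangle^{2k}\le(2k/J)^k$, so (10) holds. There are four types of input, and the input is uniform within each type.

| Type | Probability | Input | Value of $f$ |
|---|---|---|---|
| plain | $p$ | $w\in[D]^r$ | $\chi_w(u)$ |
| locked | $p'$ | $(w,j)\in[D]^r\times[J]$ | $s_j\chi_w(u)$ |
| coded | $q$ | $x\in[M]$ | $\sin H_x(v)$ |
| idle | the rest | one point | $0$ |

**Complexity.** Let $\pi$ choose $(u,s)$ uniformly to define the values on plain and locked inputs. Let it choose each coded value independently and uniformly from a grid of mesh $m^{-2}$ in $[-1,1]$. This prior does not depend on the tensors. Rounding the coded values verifies (3), with relative entropy at most $2m+M\log(2m^2+1)\le K$.

**Smoothness.** On plain and locked inputs, the squared gradient is at most $r+1$.

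For a coded input $x$, let $e_x$ be the squared gradient averaged over $s$. The variables $e_x$ are independent over the draw of the tensors, and they lie in $[0,J]$. Their mean is at most
$$\frac J4\cdot2\big(1-(1-2/J)^k\big)\le k.$$
By Chebyshev's inequality, their average is at most $2k$ except with probability $J/M\le m^{-2}$. On this event, the mean squared gradient of the environment is at most $5p(r+1)+2qk$, which is at most $L^2$ for small $c_1$.

We may therefore average over all tensors in what follows. The inadmissible ones contribute only $o(p)$.

**The Bayes learner has a large gain.** We describe a learner that knows the tensors and has $\lfloor(1-\beta)m\rfloor$ shots. With high probability it sees at least $qm/4$ coded examples, all with distinct inputs. From these it computes a maximum likelihood estimate $\hat s$ of the key.

Put $\delta_0=\min\{c_0,1\}/100$, and let $s'$ differ from $s$ in more than $\delta_0J$ positions. Since $k$ is odd, the correlation $\theta$ of $H_x(v)$ and $H_x(v')$ is at most $1-2\delta_0$. Standard Gaussians with correlation $\theta$ satisfy $\mathbb E\sin H\sin H'=e^{-1}\sinh\theta$. Hence
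$$\mathbb E\big(\sin H_x(v)-\sin H_x(v')\big)^2=2e^{-1}(\sinh1-\sinh\theta)\ge\delta_0 .$$
The Bhattacharyya coefficient of signs with means $a/2$ and $b/2$ is at most $1-(a-b)^2/32$. A union bound over $s'$ shows that $\hat s$ has more than $\delta_0J$ errors with probability at most
$$2^J\exp(-\delta_0qm/128).$$
This is at most $2^{-J}$ when $C_1$ is large enough, because $J\le65\beta pm$.

The learner multiplies each locked label by $\hat s_j$. The result is a plain example, with its label flipped if $\hat s_j\ne s_j$. The locked indices are independent of $\hat s$ and $s$. With high probability, the number of flips is therefore at most $4\delta_0p'm\le c_0\tau$.

The expected number of plain and locked examples is at least
$$pm(1-\beta)(1+8\beta)-1\ge pm(1+3\beta)-1 .$$
On the other hand, $t^*+\tau\le pm(1+5\beta/2)$. By Hoeffding's inequality, the learner has at least $t^*+\tau$ such examples with high probability.

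It computes $\hat u$ from the first $t^*+\tau$ of them by Lemma 7(b). It predicts $\chi_w(\hat u)/2$ on a plain query and $0$ on any other query. Its gain is at least
$$p\,(0.99/2-1/4)-o(p)=0.245\,p-o(p). \tag{11}$$

**Every meta-learner has a small gain.** By Lemma 8, we may replace the coded labels of the target episode by fair signs, at a cost of $o(p)$. After this replacement, the meta-training data and the coded examples carry no information about $(u,s)$. Coded and idle queries give no gain.

Reveal to the learner each key bit whose index occurs more than once among the locked inputs of the episode. If the query is locked, reveal its key bit too. Every other locked example has a key bit that is used nowhere else. Its label is therefore an independent fair sign, and it can be discarded. The remaining locked examples are equivalent to plain ones.

Let $Y$ be the resulting number of plain examples. It depends only on the types and key indices of the inputs, and
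$$\mathbb EY\le pm+p'm\cdot\frac{p'm}{J}\le pm(1+\beta).$$
Changing one input changes $Y$ by at most $2$. By McDiarmid's inequality, with high probability
$$Y\le pm(1+3\beta/2)\le t^*-\tau.$$
Additional examples can only increase the best gain. Lemma 7(a) thus bounds the gain of every meta-learner by
$$(p+p')\cdot\frac{0.01}{4}+o(p)\le0.0125\,p+o(p). \tag{12}$$

**Conclusion.** By (11) and (12), for every meta-learner some admissible choice of tensors gives excess risk at least $p/20$. Finally,
$$p\ge c\min\Big\{1,\frac{L^2}{\beta k}\Big\}\ge c'\min\Big\{1,\frac{L^2\log m}{\alpha\log N}\Big\}.$$
The last step follows from (6) if $\beta=\alpha$, and from $L\ge1$ if $\beta=1/k$. ∎

### B.4 Gaussian Latent Variables

It remains to prove the last assertion of Theorem 2. Use only coded inputs, with total probability $q=\min\{1,L^2/(4k)\}$, and the idle input. Take $J=\lfloor c_2qm/\log k\rfloor$ for a small constant $c_2$. Let $\omega\sim N(0,I_J)$ and $v=\omega/|\omega|$.

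Again $\mathbb E\langle v,v'\rangle^{2k}\le(2k/J)^k\le m^{-k/2}$. By Lemma 8, every meta-learner has gain $O(1/m)=o(q)$. Rounding the coded values bounds the complexity by $K$, as before.

Given $\omega$, the gradient of $H_x$ is Gaussian with mean squared norm $k(J-1)/|\omega|^2$. The averaged squared gradient $e_x$ therefore has mean at most $2k$ and second moment at most $Ck^2$. By Chebyshev's inequality, the average of the $e_x$ is at most $4k$ except with probability $O(1/M)$. On that event the environment is $L$-smooth.

To bound the Bayes gain, fix a small constant $\delta>0$. Take a $\delta/\sqrt k$-net of the sphere with at most $(3\sqrt k/\delta)^J$ points, and let $\bar v$ be the net point nearest to $v$. Averaging over the tensors,
$$\mathbb E\big(H_x(v)-H_x(\bar v)\big)^2\le k|v-\bar v|^2\le\delta^2.$$
Put $t=\lfloor m/2\rfloor$. Compare the label distribution with the one induced by the uniform prior on the net. By (8), the mutual information between $v$ and $t+1$ labels, given the inputs and the tensors, is at most
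$$J\log(3\sqrt k/\delta)+(t+1)q\delta^2/3 .$$

By exchangeability, the information contributed by successive labels is non-increasing. By (8), the last contribution is at least one eighth of the mean squared error of the Bayes estimate of $f(x)$ from $t$ examples. Choosing first $\delta$ and then $c_2$ small makes this error at most $q/10$.

Since $\mathbb Ef(x)^2=qe^{-1}\sinh1\ge0.43\,q$, the Bayes gain is at least $(0.43-0.1)\,q/4$. The excess risk is therefore at least $cq\ge c'\min\{1,L^2\log m/\log N\}$. ∎
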